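\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\Tr{{\rm Tr}}
\def\Op{{\rm Op}}
\def\ad{{\rm ad}}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\bE{{\bf E}}
\def\bM{{\bf M}}
\def\bu{{\bf u}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cV{{\mathcal V}}
\def\bra{\langle}
\def\ket{\rangle}

\title{\Large\bf Absolute Risk-sensitive Stability of Quantum Stochastic Systems\\ under Polynomial Lur'e Type Perturbations of Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the boundedness of quadratic-exponential (risk-sensitive) moments of open quantum oscillators. The oscillator has finitely many modes and linear coupling to boson fields, and its quadratic Hamiltonian is perturbed by functions of linear combinations (channels) of the system variables. For polynomial Hamiltonians, we prove that a single dissipation inequality for an elliptic polynomial storage function implies risk-sensitive stability. The perturbation need not conserve any quadratic form. We then solve the absolute stability problem for polynomial nonlinearities of a common even degree, at least four, with positive leading coefficients. In this class, risk-sensitive moment bounds propagate in time (possibly with a smaller risk-sensitivity parameter) if and only if the channels span a symplectic subspace. All perturbations of the class whose channels span a given subspace yield stable systems if and only if the subspace is symplectic, the damping on it is uniform and positive, and the nominal system is minimum phase. A one-mode system with any polynomial Hamiltonian of degree at least three is risk-sensitively stable if and only if the leading form is definite and the net damping is positive. Finally, for linearly independent channels and nonlinearities of at most polynomial growth, the bounds can propagate only if every nonlinearity is a polynomial.
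\end{abstract}

\section{Introduction}

Open quantum systems whose variables obey canonical commutation relations (CCRs), such as optical cavities and superconducting circuits coupled to travelling fields, are modelled by quantum stochastic differential equations (QSDEs) \cite{HP}. These equations are linear when the Hamiltonian is quadratic and the coupling is linear. Anharmonicity can be taken into account by adding to the Hamiltonian a sum $\Phi=\sum_k\varphi_k(Y_k)$ of functions of linear combinations $Y_k$ of the system variables, which we call channels. This puts static nonlinearities in feedback with a linear plant, as in the classical absolute stability problem of Lur'e \cite{L}. Sufficient conditions for the mean square stability of quantum systems with perturbed Hamiltonians can be found in \cite{JPU,PUJ,SVP}.

Risk-sensitive analysis asks for much more, namely, a bound on the expected exponential of a positive definite quadratic form of the system variables. Vladimirov and Petersen \cite{VP} introduced this risk-sensitive moment (RSM) as a storage function for quantum Lur'e systems. They derived its evolution equation and, under an operator ordering condition on the perturbation, a differential inequality. The condition was not verified there for any nonquadratic perturbation, which left open the question of which nonlinear systems have bounded RSMs. Later work on such functionals \cite{V22,VPJ} concentrated on Gaussian states and linear dynamics.

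The same moment has recently appeared as the energy constraint under which a photon number cutoff of order $\ln(1/\epsilon)$ describes a state with accuracy $\epsilon$ \cite{UQC}. It is shown in \cite{UQC} to stay finite under Gaussian and number-conserving gates. An exponential moment estimate for the damped driven Kerr oscillator, whose nonlinearity also conserves the photon number, is given in \cite{KMHM}. The moment bounds of \cite{CGM,GMR} use powers of the number operator as storage functions, and cover other polynomial Hamiltonians when these are dominated by multiphoton loss. On the negative side, it was observed in \cite{A} that an anharmonic potential can act unboundedly on Wigner functions with a Gaussian weight.

The difficulty with linear coupling is already present for one mode with position $q$, momentum $p$ and $\Phi=q^4+p^4$. The commutator of $\Phi$ with any positive definite quadratic form has degree four and changes sign, while the dissipation has degree two. Nevertheless, our results show that, for positive net damping, the perturbation $q^4+\epsilon p^4$ gives a risk-sensitively stable system for every $\epsilon>0$ and every nominal Hamiltonian. For $\epsilon=0$, no initial state keeps the RSM finite throughout any time interval.

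In the present paper, we first prove that an elliptic polynomial storage function suffices for risk-sensitive stability of a system with a polynomial Hamiltonian (Theorem~\ref{th:lift}). We apply this to polynomial nonlinearities of a common even degree $d\geqslant4$ with positive leading coefficients. For these, RSM bounds propagate exactly when the commutator is a nondegenerate form on the span of the channels (Theorems~\ref{th:sympl} and \ref{th:deg}). Absolute stability over all such perturbations with a given span is equivalent to three algebraic conditions on the nominal system (Theorem~\ref{th:abs}). We also classify the stable polynomial Hamiltonians of degree at least three for one mode (Theorem~\ref{th:one}). For linearly independent channels and functions of at most polynomial growth, we show that the restriction to polynomials is unavoidable (Theorem~\ref{th:poly}).

The positive results combine the rate process of \cite{VP} with estimates for iterates of an elliptic operator in the spirit of \cite{KN}. For an isolated system with an elliptic polynomial Hamiltonian, the preservation of Gaussian decay already follows from the eigenfunction expansions of \cite{GPR}. That argument does not apply to an open system, whose coupling operators cause transitions between the energy levels. The negative results use Hardy's uncertainty principle \cite{CP}, the asymptotic theory of linear differential equations \cite{Co} and logarithmic convexity \cite{AN,EKPV}.

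\section{Quantum Lur'e systems and risk-sensitive stability}

We use the model of \cite{VP} with a nonsingular CCR matrix. In canonical coordinates, the vector $X=(q_1,p_1,\ldots,q_\nu,p_\nu)^\rT$ of $n=2\nu$ positions and momenta acts on the Schwartz space $\cS\subset\cH:=L^2(\mR^\nu)$ and satisfies $[X,X^\rT]=i\Theta$, where $\Theta$ is the standard symplectic matrix. The Hamiltonian is
\begin{equation}\label{H}
H=\tfrac12X^\rT RX+\Phi,\qquad \Phi=\sum_{k=1}^s\varphi_k(Y_k),\qquad Y_k=c_k^\rT X.
\end{equation}
Here, $R$ is a real symmetric matrix, $c_1,\ldots,c_s\in\mR^n\setminus\{0\}$ are the columns of a matrix $C$, and $\varphi_k:\mR\to\mR$ are continuously differentiable functions of at most polynomial growth. The coupling operators are the entries of $MX$ for a real matrix $M$. The quantum Wiener process $W$ has the Ito matrix $\Omega=\Omega^*\succcurlyeq0$, and $J:=2\Im\Omega$. The QSDE is
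$$
\rd X=\big(AX+\Theta C(\varphi_k'(Y_k))_{1\leqslant k\leqslant s}\big)\rd t+B\rd W,\qquad B:=\Theta M^\rT,\quad A:=\Theta R+\tfrac12BJM,
$$
and its matrices satisfy
\begin{equation}\label{PR}
A\Theta+\Theta A^\rT+BJB^\rT=0.
\end{equation}
Let $L_j$ be the entries of $\sqrt\Omega MX$, and let $K:=-iH-\frac12\sum_jL_j^\dagger L_j$. The generator and its predual are
$$
\cG(F):=K^\dagger F+FK+\sum_jL_j^\dagger FL_j,\qquad
\cG_*(\rho):=K\rho+\rho K^\dagger+\sum_jL_j\rho L_j^\dagger,
$$
with formal adjoints on $\cS$. We write $\cG_0$ and $K_0$ for $\cG$ and $K$ in the case $\Phi=0$.

By a \emph{dynamics} of the system we mean a strongly continuous semigroup $\cT_t$ of completely positive trace-preserving maps on the trace class with the following properties.
\begin{itemize}
\item[(D1)] Its generator coincides with $\cG_*$ on the operators $|u\ket\bra v|$ with $u,v\in\cS$.
\item[(D2)] $\cT_t(\rho)\succcurlyeq S_t\rho S_t^\dagger$ for all states $\rho$, where $S_t$ is a strongly continuous contraction semigroup on $\cH$ whose generator extends $K|_\cS$.
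\end{itemize}
In terms of the QSDE, $\cT_t$ is the reduced evolution and $S_t$ is the compression of the system-field unitary to the vacuum. Our positive results construct the dynamics and prove its uniqueness. The negative results hold for every dynamics.

Let $\bE_t$ be the expectation over $\rho(t):=\cT_t(\rho(0))$. The RSM is
$$
\Xi(t,\theta):=\bE_t\re^{\theta N},\qquad N:=\tfrac12X^\rT X,\qquad\theta>0.
$$
The system is called \emph{RS-regular} if it has a dynamics for which, given any $\theta,T>0$, there are $\theta',b>0$ such that all initial states satisfy
\begin{equation}\label{reg}
\ln\Xi(t,\theta')\leqslant\ln\Xi(0,\theta)+b,\qquad0\leqslant t\leqslant T.
\end{equation}
This is what we mean by the propagation of RSM bounds. The system is called \emph{RS-stable} (risk-sensitively stable) if it has a dynamics for which, given any $\theta>0$, there are $\theta',\gamma,b>0$ such that all initial states satisfy
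\begin{equation}\label{stab}
\ln\Xi(t,\theta')\leqslant\re^{-\gamma t}\ln\Xi(0,\theta)+b,\qquad t\geqslant0.
\end{equation}
We show in Section~\ref{sec:ell} that neither notion changes if $N$ is replaced with $\frac12X^\rT\Pi X$ for any $\Pi\succ0$.

An RS-stable system has an invariant state, because the time averages of a trajectory with a finite initial RSM lie in a compact set of states of bounded mean energy. Moreover, every invariant state $\rho$ satisfies $\Tr(\rho\re^{\theta'N})\leqslant\re^b$. To see this, approximate $\rho$ in trace norm by states with a finite RSM, apply (\ref{stab}) to the bounded observable $\min(\re^{\theta'N},j)$ as $t\to\infty$, and then let $j\to\infty$.

From now on, $b$ denotes a positive constant which may change from line to line. The following lemma converts between exponential moments and the ordinary moments $\bM_r(\eta):=(\bE\eta^r)^{1/r}$.

\begin{lem}\label{lem:mom}
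Let $\eta\geqslant0$ be a random variable and $\mu$ a positive integer.

{\rm(a)} $\bM_r(\eta)\leqslant(r+\ln\bE\re^{\theta\eta})/\theta$ for all $\theta>0$ and all positive integers $r$.

{\rm(b)} Suppose $\bM_r(\eta)\leqslant\alpha+\beta r$ for all positive multiples $r$ of $2\mu$, where $\alpha\geqslant0$ and $\beta>0$. Then $\ln\bE\re^{\eta/(2\re\beta)}\leqslant\alpha/(2\beta)+\mu+1$.
\end{lem}
\begin{proof}
With $\ell:=\ln\bE\re^{\theta\eta}$, we have $\bE(\theta\eta-\ell)_+^r\leqslant r!\,\bE\re^{\theta\eta-\ell}\leqslant r^r$, which gives (a). In (b), the Markov inequality shows that $\eta$ exceeds $\re(\alpha+2\mu j\beta)$ with probability at most $\re^{-2\mu j}$ for $j\geqslant1$. Hence,
$$
\bE\re^{\eta/(2\re\beta)}\leqslant\re^{\alpha/(2\beta)}\sum_{j\geqslant0}\re^{\mu(j+1)-2\mu j}\leqslant\re^{\alpha/(2\beta)+\mu+1}.\qedhere
$$
\end{proof}

\section{Powers of elliptic polynomials}\label{sec:ell}

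Every polynomial $F$ in the system variables is the Weyl quantization $\Op(f)$ of a unique polynomial symbol $f$ on $\mR^n$ \cite{F}. The degree and the leading form of $F$ are those of $f$. Since $\Op((c^\rT x)^r)=(c^\rT X)^r$ and the powers of linear forms span all polynomials, every polynomial Hamiltonian has the form (\ref{H}).

The nominal generator acts on symbols as
\begin{equation}\label{G0}
\cG_0:\ f\mapsto\nabla f^\rT Ax+\tfrac12\Tr\big(B(\Re\Omega)B^\rT f''\big).
\end{equation}
If $\Phi$ and $F$ have degrees $d$ and $r$ and leading forms $\phi$ and $f$, then $i[\Phi,F]$ has degree at most $r+d-2$, and its part of this degree is
\begin{equation}\label{Poisson}
\nabla f^\rT\Theta\nabla\phi.
\end{equation}
For $r\leqslant2$, this formula is exact when applied to the full symbols.

We call a symmetric polynomial $P$ of degree $2\mu\geqslant2$ \emph{elliptic} if its leading form is positive definite. The following properties of such an operator are standard \cite{NR}, \cite[Chapter IV]{S}. It is bounded below and essentially self-adjoint on $\cS$. It has an orthonormal eigenbasis in $\cS$ with eigenvalues tending to infinity, and the expansion of a Schwartz function in this basis converges in $\cS$. If $P\succcurlyeq0$, then $P+a$ is a bijection of $\cS$ for every $a>0$. Finally,
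\begin{equation}\label{ell}
\|N^\mu u\|\leqslant b(\|Pu\|+\|u\|),\qquad u\in\cS.
\end{equation}

We need estimates for the powers of $P$ which are uniform in the exponent. For a parameter $\lambda\geqslant1$ and $\alpha\in\mR$, put
$$
\|u\|_\alpha:=\|(N+\lambda)^\alpha u\|.
$$
A polynomial $F$ of degree at most $r$ is a linear combination of \emph{words}, that is, products of at most $r$ annihilation and creation operators. Let $|F|_r$ be the least sum of the moduli of the coefficients in such a representation. A word of length at most $r$ shifts the eigenvalues of $N$ by a fixed integer of modulus at most $r$, and its norm on the eigenspace with eigenvalue $x$ is at most $(x+r)^{r/2}$. This fact and the Leibniz rule give, respectively,
\begin{align}
\label{word}
\|Fu\|_\alpha&\leqslant|F|_r(1+r/\lambda)^{|\alpha|+r/2}\|u\|_{\alpha+r/2},\\
\label{comm}
|[F,F']|_{r+r'-2}&\leqslant rr'|F|_r|F'|_{r'}.
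\end{align}

In the rest of this section, $P\succcurlyeq0$ is elliptic of degree $2\mu$, all vectors belong to $\cS$, and
$$
Q:=P+\lambda^\mu.
$$
Constants do not depend on $\lambda$ or on the integer $k\geqslant1$.

\begin{lem}\label{lem:ell}
There is $\epsilon>0$ such that
$$
b^{-1}\|u\|_{\alpha+\mu}\leqslant\|Qu\|_\alpha\leqslant b\|u\|_{\alpha+\mu}\qquad\text{whenever }|\alpha|\leqslant\epsilon\lambda.
$$
\end{lem}
\begin{proof}
For $\alpha=0$, this follows from (\ref{ell}), (\ref{word}) and $\|Qu\|\geqslant\max(\|Pu\|,\lambda^\mu\|u\|)$. If $|\alpha|\leqslant\epsilon\lambda$, each word in $P$ changes the eigenvalue of $(N+\lambda)^\alpha$ by a factor between $\re^{-2\mu\epsilon}$ and $\re^{2\mu\epsilon}$. Therefore,
$$
\|[(N+\lambda)^\alpha,Q]u\|\leqslant b(\re^{2\mu\epsilon}-1)\|u\|_{\alpha+\mu}.
$$
Apply the case $\alpha=0$ to $(N+\lambda)^\alpha u$, and choose $\epsilon$ small enough to absorb this commutator.
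\end{proof}

By iteration,
\begin{equation}\label{iter}
b^{-k}\|u\|_{\mu k}\leqslant\|Q^ku\|\leqslant b^k\|u\|_{\mu k},\qquad\lambda\geqslant\mu k/\epsilon.
\end{equation}
For $P=\frac12X^\rT\Pi X$ with $\Pi\succ0$, this gives $\bM_r(P)\leqslant b(\bM_r(N)+r)$ for all even $r$ in every state, and the same with $P$ and $N$ interchanged. By Lemma~\ref{lem:mom}, for each $\theta>0$ there is $\theta'>0$ with $\ln\bE\re^{\theta'P}\leqslant\ln\bE\re^{\theta N}+2$, and conversely. Thus, RS-regularity and RS-stability do not depend on the weighting matrix or on the choice of canonical coordinates.

\begin{lem}\label{lem:conj}
Let $r\in\{1,2\}$, and let $F$ be a polynomial such that $[P,F]$ has degree at most $2\mu-2+r$. There is $\lambda_0\geqslant1$ such that, for $\lambda\geqslant\lambda_0k$ and $|\alpha|\leqslant1$,
$$
Q^kFQ^{-k}=F+k[P,F]Q^{-1}+\cR_F,
$$
where
$$
\|[P,F]Q^{-1}u\|_\alpha\leqslant b\|u\|_{\alpha+r/2-1},\qquad
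\|\cR_Fu\|_\alpha\leqslant bk^2\|u\|_{\alpha+r/2-2}.
$$
\end{lem}
\begin{proof}
With $F_j:=\ad_P^j(F)$, we have the finite expansion
$$
Q^kFQ^{-k}=\sum_{j=0}^k\binom kjF_jQ^{-j}.
$$
For $j\geqslant1$, the degree of $F_j$ is at most $r_j:=r+j(2\mu-2)\leqslant2\mu j$, and (\ref{comm}) gives $|F_j|_{r_j}\leqslant b^jj!$ by induction. For $j\leqslant k\leqslant\lambda$, the factor $(1+r_j/\lambda)^{|\alpha|+r_j/2}$ in (\ref{word}) is at most $b^j$. Hence, for a constant $b_1$,
$$
\|F_jQ^{-j}u\|_\alpha\leqslant b^jj!\,\|Q^{-j}u\|_{\alpha+r/2+j(\mu-1)}\leqslant b_1^jj!\,\|u\|_{\alpha+r/2-j}.
$$
The last step uses Lemma~\ref{lem:ell} $j$ times, which is allowed if $\lambda_0\geqslant(\mu+2)/\epsilon$. The case $j=1$ is the first assertion. Since $\binom kjj!\leqslant k^j$, the terms with $j\geqslant2$ contribute at most
$$
\sum_{j\geqslant2}(b_1k)^j\lambda^{2-j}\|u\|_{\alpha+r/2-2}.
$$
This gives the second assertion if $\lambda_0\geqslant2b_1$.
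\end{proof}

\section{Risk-sensitive dissipativity from polynomial storage functions}

The following theorem reduces risk-sensitive stability to a condition on two homogeneous forms in commuting variables.

\begin{thm}\label{th:lift}
Let $H$ be a polynomial. Suppose there is an elliptic polynomial $P$ of degree $2\mu$ such that $\cG(P)$ has degree at most $2\mu$.

{\rm(a)} The system has a unique dynamics and is RS-regular. If all moments of $N$ are finite initially, then every polynomial $F$ satisfies
\begin{equation}\label{Ehr}
\bE_tF=\bE_0F+\int_0^t\bE_{t'}\cG(F)\,\rd t'.
\end{equation}

{\rm(b)} If $-\cG(P)$ is also elliptic of degree $2\mu$, then the system is RS-stable. Moreover, there are $b,\gamma>0$ such that, for all initial states, all $t\geqslant0$ and all positive multiples $r$ of $2\mu$,
\begin{equation}\label{allmom}
(\bE_tN^r)^{1/r}\leqslant b\big(\re^{-\gamma t}(\bE_0N^r)^{1/r}+r\big).
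\end{equation}
\end{thm}
\begin{proof}
By adding a constant, we can assume that $P\succcurlyeq0$. Put $\lambda:=\lambda_1k$, where $\lambda_1$ is a large constant.

\emph{The rate operator.} Consider $\Upsilon:=Q^{-k}\cG(Q^{2k})Q^{-k}$, which is the rate process of \cite{VP} for the exponent $2k\ln Q$. For $u\in\cS$,
$$
\bra u,\Upsilon u\ket=2\Re\bra u,Q^kKQ^{-k}u\ket+\sum_j\|Q^kL_jQ^{-k}u\|^2.
$$
The dissipative part of $\cG$ does not raise the degree, so $[P,H]$ and $[P,K]$ have degree at most $2\mu$. Lemma~\ref{lem:conj} therefore applies to $K$ with $r=2$, and to each $L_j$ with $r=1$.

The terms of order zero cancel because $K+K^\dagger+\sum_jL_j^\dagger L_j=0$. The terms of order one are collected by the identity
$$
[P,K]+\sum_jL_j^\dagger[P,L_j]=\cG(P).
$$
The remaining terms are bounded by the quantities
$$
2\|u\|\|\cR_Ku\|,\qquad2\|L_ju\|_{-1/2}\|\cR_{L_j}u\|_{1/2},\qquad\|k[P,L_j]Q^{-1}u+\cR_{L_j}u\|^2,
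$$
each of which is at most $bk^2\lambda^{-1}\|u\|^2$. Thus, with $b$ independent of $\lambda_1$,
\begin{equation}\label{rate}
\bra u,\Upsilon u\ket\leqslant2k\Re\bra u,\cG(P)Q^{-1}u\ket+bk\lambda_1^{-1}\|u\|^2.
\end{equation}
By (\ref{word}) and Lemma~\ref{lem:ell}, the operator $\cG(P)Q^{-1}$ is bounded uniformly in $\lambda$. Hence, on $\cS$,
\begin{equation}\label{diss1}
\cG(Q^{2k})\preccurlyeq bkQ^{2k}.
\end{equation}

In case (b), choose $\delta>0$ so that $P':=-\cG(P)-\delta P$ is elliptic. Then $PP'+P'P$ is elliptic too, and both operators are bounded below. With $v:=Q^{-1}u$, it follows that
$$
\Re\bra Qv,P'v\ket\geqslant-b\lambda^\mu\|v\|^2\geqslant-b\lambda^{-\mu}\|u\|^2.
$$
Since $PQ^{-1}=1-\lambda^\mu Q^{-1}$, the inequality (\ref{rate}) gives $\Upsilon\preccurlyeq k\delta(2\lambda^\mu Q^{-1}-\frac32)$ for large $\lambda_1$. Splitting the spectrum of $Q$ at $4\lambda^\mu$, we obtain
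\begin{equation}\label{diss2}
\cG(Q^{2k})\preccurlyeq-k\delta Q^{2k}+2k\delta(4\lambda^\mu)^{2k}.
\end{equation}

\emph{Construction of the dynamics.} This step is a variant of the reference operator arguments in \cite{CF,GMR}. Let $E_l$ project onto the first $l$ eigenvectors of $P$. On the operators supported in its range, $\cG_l(\rho):=E_l\cG_*(\rho)E_l$ generates a completely positive semigroup which does not increase the trace. Since $E_l$ commutes with $Q$, every such operator $\rho\succcurlyeq0$ satisfies
$$
\Tr(Q^{2k}\cG_l(\rho))\leqslant\Tr(\cG(Q^{2k})\rho).
$$

Let $\rho(0)$ be supported in the range of some $E_{l_0}$, and put $\rho_l(t):=\re^{t\cG_l}\rho(0)$ for $l\geqslant l_0$. By (\ref{diss1}) and (\ref{iter}), every moment of $N$ over $\rho_l(t)$ is bounded uniformly in $l$ and $t\leqslant T$. Also, $\|(1-E_l)(P+1)^{-1}\|\to0$. Therefore, the defect $\cG_*(\rho_l)-\cG_l(\rho_l)$ tends to zero in trace norm uniformly on $[0,T]$, even after multiplication by any fixed polynomial.

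Duhamel's formula with the contractions $\re^{t\cG_{l'}}$, $l'>l$, now shows that $\rho_l(t)$ is a Cauchy sequence, uniformly on $[0,T]$. By linearity and density, the limit defines a strongly continuous completely positive semigroup $\cT_t$. It preserves the trace because $\Tr\,\cG_*(\rho_l)=0$. Passing to the limit in $\re^{t\cG_l}\rho-\rho=\int_0^t\re^{t'\cG_l}\cG_l(\rho)\rd t'$, and using $E_lu\to u$ in $\cS$, gives (D1). Duhamel's formula with any other semigroup satisfying (D1) proves uniqueness.

Next, $\re^{t\cG_l}\rho\succcurlyeq\re^{tK_l}\rho\,\re^{tK_l^\dagger}$ for $\rho\succcurlyeq0$, where $K_l:=E_lKE_l$. The same moment bounds and Duhamel argument thus apply to $\re^{tK_l}$. They produce $S_t$ and (D2).

The integrated forms of (\ref{diss1}) and (\ref{diss2}) pass to $\cT_t$ by lower semicontinuity. They extend to every initial state through its approximations $E_l\rho(0)E_l$. Formula (\ref{Ehr}) survives both limits, since trace norm convergence with bounded moments of all orders implies the convergence of polynomial expectations.

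\emph{Moment bounds.} In case (b), we have obtained
$$
\bE_tQ^{2k}\leqslant\re^{-k\delta t}\bE_0Q^{2k}+2(4\lambda^\mu)^{2k}.
$$
Taking the root of order $r=2\mu k$ and using (\ref{iter}) gives (\ref{allmom}) with $\gamma=\delta/(2\mu)$. By Lemma~\ref{lem:mom}(a), the right-hand side of (\ref{allmom}) is at most
$$
b\theta^{-1}\re^{-\gamma t}\ln\Xi(0,\theta)+b(1+\theta^{-1})r.
$$
Lemma~\ref{lem:mom}(b) now gives (\ref{stab}) with $\theta'=\theta/(2\re b(1+\theta))$. In case (a), the inequality (\ref{diss1}) similarly gives $(\bE_tN^r)^{1/r}\leqslant b\re^{bt}((\bE_0N^r)^{1/r}+r)$, and hence (\ref{reg}).
\end{proof}

\section{Perturbations with a symplectic channel subspace}

For a nonzero subspace $\cV\subset\mR^n$, let $\cP(\cV)$ be the class of perturbations $\Phi$ in (\ref{H}) such that
\begin{itemize}
\item the vectors $c_1,\ldots,c_s$ span $\cV$, and
\item the functions $\varphi_k$ are polynomials of a common even degree $d\geqslant4$ with positive leading coefficients $g_k$.
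\end{itemize}
The number $s$, the degree $d$ and the lower order coefficients are arbitrary. The leading form of $\Phi$ is $\phi(x)=\sum_kg_k(c_k^\rT x)^d$. Since $\varphi_k(y)\geqslant\frac12g_ky^d-b$, Jensen's inequality for each $Y_k$ shows that, for fixed $z\in\cV$,
\begin{equation}\label{Jensen}
|\bE(z^\rT X)|^d\leqslant b(1+|\bE\Phi|)
\end{equation}
in every state with finite moments.

The subspace $\cV$ is called \emph{symplectic} if the form $c^\rT\Theta c'$ is nondegenerate on it, that is, if $C^\rT\Theta C$ and $C$ have the same rank. In this case, there are canonical coordinates in which
$$
X=\begin{bmatrix}X_1\\X_2\end{bmatrix},\qquad
\Theta=\begin{bmatrix}\Theta_1&0\\0&\Theta_2\end{bmatrix},\qquad
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},
$$
and the channels span the entries of the subvector $X_1$. Then $\Phi$ is an elliptic polynomial in $X_1$. If $\cV=\mR^n$, everything which involves $X_2$ is omitted.

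\begin{thm}\label{th:sympl}
Let $\cV$ be symplectic and $\Phi\in\cP(\cV)$. Then the system has a unique dynamics, satisfies (\ref{Ehr}) and is RS-regular. It is RS-stable if $A_{22}$ is Hurwitz and there is $T>0$ such that
\begin{equation}\label{aver}
\int_0^T\nabla\phi(x_1(t))^\rT A_{11}x_1(t)\,\rd t<0
\end{equation}
for every trajectory of $\dot x_1=\Theta_1\nabla\phi(x_1)$ on the surface $\Sigma:=\{x_1:\phi(x_1)=1\}$.
\end{thm}
\begin{proof}
The polynomial $P=\Phi+(X_2^\rT X_2)^{d/2}$ is elliptic and commutes with $\Phi$. Hence, $\cG(P)=\cG_0(P)$ has degree at most $d$, and Theorem~\ref{th:lift}(a) applies.

For stability, we correct this storage function by averaging along the Hamiltonian flow, as is done for classical oscillators (see, for example, \cite{HM}). Let $D$ denote the derivative along the flow of $\phi$, and put $f:=\nabla\phi^\rT A_{11}x_1$. The function
$$
g_0(x_1(0)):=\int_0^T(1-t/T)f(x_1(t))\,\rd t
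$$
is smooth and even on $\Sigma$. Integration by parts gives $f+Dg_0=\frac1T\int_0^Tf(x_1(t))\rd t<0$.

We now replace $g_0$ with a homogeneous polynomial. The monomials of degree $d$ embed the compact manifold $\Sigma/\{\pm1\}$ in a Euclidean space. By the Weierstrass theorem, $g_0/|x_1|^2$ is a $C^1$ limit on $\Sigma$ of polynomials in these monomials. Such a polynomial can be made homogeneous, without changing it on $\Sigma$, by multiplying its terms by powers of $\phi$. After multiplication by $|x_1|^2$, we obtain a form $g$ of degree $(j-1)d+2$, for some $j\geqslant1$, with $f+Dg<0$ on $\Sigma$. Equivalently, $\phi^{j-1}f+Dg$ is a negative definite form of degree $jd$ in $x_1$.

The quadratic form
\begin{equation}\label{w}
w:=x_1^\rT\Theta_1^{-1}A_{12}x_2
\end{equation}
satisfies $Dw=-\nabla\phi^\rT A_{12}x_2$. Let $\Pi\succ0$ solve $A_{22}^\rT\Pi+\Pi A_{22}=-I$, and put
$$
P:=\tfrac1j\Phi^j+\Op(g+\phi^{j-1}w)+\varepsilon(X_2^\rT\Pi X_2)^{jd/2},\qquad\varepsilon>0.
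$$
The middle term has degree less than $jd$, so $P$ is elliptic of degree $jd$. The other two terms commute with $\Phi$. By (\ref{G0}) and (\ref{Poisson}), $\cG(P)$ has degree at most $jd$, and its part of this degree is
$$
\phi^{j-1}f+Dg+\tfrac12\varepsilon jd\,(x_2^\rT\Pi x_2)^{jd/2-1}\big(2x_2^\rT\Pi A_{21}x_1-|x_2|^2\big).
$$
By Young's inequality, the last term is at most $\varepsilon(b|x_1|^{jd}-b^{-1}|x_2|^{jd})$. The whole form is therefore negative definite for small $\varepsilon$, and Theorem~\ref{th:lift}(b) applies.
\end{proof}

The theorem places no bound on the size of the perturbation and does not require $A$ to be Hurwitz. Its stability conditions persist under small changes in $A$.

\section{Perturbations with a degenerate channel subspace}

Let $\cH_\theta\subset\cS$ be the domain of $\re^{\theta N}$, with the norm $\|\re^{\theta N}u\|$. Lemma~\ref{lem:mom}(a) implies that, for each positive integer $j$,
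\begin{equation}\label{log}
\|N^ju\|\leqslant b\Big(1+\ln\frac{\|\re^{\theta N}u\|}{\|u\|}\Big)^j\|u\|,\qquad0\ne u\in\cH_\theta.
\end{equation}

\begin{lem}\label{lem:tilt}
Let $\theta>0$ and $Z=z^\rT X$ with $z\in\mR^n$. There are $a,b>0$ such that, for all $u\in\cH_\theta$ and $v\in\mC$,
$$
\|\re^{\theta N/2}\re^{vZ}u\|\leqslant\re^{b(1+|v|^2)}\|\re^{\theta N}u\|,\qquad
\|\re^{aZ^2}u\|\leqslant b\|\re^{\theta N}u\|.
$$
\end{lem}
\begin{proof}
Expansion of $Z^j$ into words gives
$$
\|\re^{\theta N/2}Z^j\re^{-\theta N}\|\leqslant b^j\sup_{x\geqslant0}(x+j)^{j/2}\re^{\theta(j-x)/2}\leqslant b_1^j\sqrt{j!}.
$$
Summing the exponential series proves the first inequality. The second follows from it and the identity
\begin{equation}\label{Gauss}
\|\re^{aZ^2}u\|^2=\frac1{\sqrt{2\pi a}}\int_\mR\|\re^{vZ}u\|^2\re^{-v^2/(2a)}\rd v.\qedhere
\end{equation}
\end{proof}

By analytic continuation of the Weyl relations, $\re^{vZ}F(X)=F(X-iv\Theta z)\re^{vZ}$ on $\cH_\theta$ for every polynomial $F$.

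\begin{thm}\label{th:deg}
Suppose $\cV$ is not symplectic and $\Phi\in\cP(\cV)$. For every dynamics and every initial state, the times $t$ at which $\Xi(t,\theta)$ is finite for some $\theta>0$ form a meagre set. In particular, the system is not RS-regular.
\end{thm}
\begin{proof}
These times form the union of the closed sets $\{t:\Xi(t,1/j)\leqslant j\}$, $j\geqslant1$. Suppose one of the sets contains an interval $[t_0,t_0+T]$. Take $\psi\ne0$ with $|\psi\ket\bra\psi|\preccurlyeq\rho(t_0)$. By (D2), the vector $\psi_t:=S_t\psi$ is bounded in some $\cH_\theta$ for $0\leqslant t\leqslant T$. We will show that a smooth time average of $\psi_t$ decays faster than the uncertainty principle permits.

Choose a Gevrey function $\chi\geqslant0$ with unit integral, compact support in $(0,T)$ and $|\chi^{(j)}|\leqslant b^{j+1}j!^{3/2}$. Put
$$
u_j:=(-1)^j\int\chi^{(j)}(t)\psi_t\,\rd t.
$$
If the support is close enough to zero, then $u_0\ne0$. Also, $u_j\in\cH_\theta$ and $Ku_j=u_{j+1}$. Assemble these vectors into
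$$
\bu:=\big(\beta^{-j}j!^{-3/2}u_j\big)_{j\geqslant0}\in\cH\otimes\ell^2,
$$
and let $\mathsf n$ denote multiplication by the index $j$. For a large enough constant $\beta$, the norm $\|\re^{\theta(N+\mathsf n)}\bu\|$ is finite.

Since $\cV$ is not symplectic, it contains a vector $z\ne0$ such that $Z:=z^\rT X$ commutes with all the channels, and hence with $\Phi$. For real $v$, put $\bu_v:=\re^{vZ}\bu$. Lemma~\ref{lem:tilt} and Jensen's inequality give
$$
\|\re^{\theta(N+\mathsf n)/2}\bu_v\|\leqslant\re^{b(1+v^2)},\qquad\|\bu_v\|\geqslant\re^{-b(1+|v|)}.
$$
By (\ref{log}), applied to $N+\mathsf n$, and H\"older's inequality,
$$
\|(N+\mathsf n)^\alpha\bu_v\|\leqslant b(1+v^2)^\alpha\|\bu_v\|,\qquad0\leqslant\alpha\leqslant2.
$$
The relation $Ku_j=u_{j+1}$ gives $\|\re^{vZ}K\bu\|=\beta\|\mathsf n^{3/2}\bu_v\|$. Since $K_0$ is quadratic, $\|\re^{vZ}K_0\bu\|\leqslant b\|(N+v^2)\bu_v\|$. As $\Phi=i(K-K_0)$ commutes with $Z$, we conclude that
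$$
\|\Phi\bu_v\|\leqslant b(1+|v|)^3\|\bu_v\|.
$$

The derivative of $\ln\|\bu_v\|$ in $v$ is the mean of $Z$ over the normalized vector $\bu_v$. By (\ref{Jensen}), its modulus is at most $b(1+|v|)^{3/d}$. Since $d\geqslant4$,
$$
\ln\|\re^{vZ}u_0\|\leqslant b(1+|v|)^{7/4}.
$$
In view of (\ref{Gauss}), $\|\re^{aZ^2}u_0\|$ is finite for \emph{every} $a>0$.

Choose canonical coordinates with $Z=q_1$. By Lemma~\ref{lem:tilt}, $\|\re^{a'p_1^2}u_0\|$ is finite for some $a'>0$. The $L^2$ form of Hardy's theorem \cite{CP} states that a function $f$ on $\mR$ vanishes if $\re^{ay^2}f$ and $\re^{a'y^2}\widehat f$ are square integrable with $aa'>1/4$. Applying it to the components of $u_0$ in a basis for the other modes gives $u_0=0$, which is a contradiction.
\end{proof}

Thus, a perturbation in $\cP(\cV)$ gives an RS-regular system if and only if $\cV$ is symplectic. Within this class, RS-regularity always fails for commuting channels, and also for an odd number of linearly independent channels.

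\section{Criterion for absolute risk-sensitive stability}

We can now solve the Lur'e problem for the class $\cP(\cV)$. The next theorem is the main result of the paper.

\begin{thm}\label{th:abs}
Let the columns of a matrix $C_0$ form a basis of $\cV$. The system is RS-stable for every $\Phi\in\cP(\cV)$ if and only if the following three conditions hold:
\begin{itemize}
\item[\rm(i)] $\det(C_0^\rT\Theta C_0)\ne0$;
\item[\rm(ii)] $C_0^\rT BJB^\rT C_0=\kappa\,C_0^\rT\Theta C_0$ for some $\kappa>0$;
\item[\rm(iii)] $\det\begin{bmatrix}zI-A&\Theta C_0\\C_0^\rT&0\end{bmatrix}\ne0$ for all $z\in\mC$ with $\Re z\geqslant0$.
\end{itemize}
RS-stability for a single $\Phi\in\cP(\cV)$ already implies {\rm(i)} and {\rm(iii)}. If $\dim\cV=2$, it also implies {\rm(ii)}.
\end{thm}
\begin{proof}
Condition (i) says that $\cV$ is symplectic, and it is necessary by Theorem~\ref{th:deg}. We assume it from now on and use the coordinates $X_1,X_2$. The determinant in (iii) is a nonzero multiple of $\det(zI-A_{22})$, so (iii) means that $A_{22}$ is Hurwitz. By (\ref{PR}), the equality in (ii) means $A_{11}\Theta_1+\Theta_1A_{11}^\rT=-\kappa\Theta_1$, that is,
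\begin{equation}\label{A11}
A_{11}=-\tfrac12\kappa I+\Theta_1R_1\quad\text{for a symmetric matrix }R_1.
\end{equation}

\emph{Sufficiency.} By (\ref{A11}) and Euler's identity,
\begin{equation}\label{Euler}
\nabla\phi^\rT A_{11}x_1=-\tfrac12\kappa d\,\phi-D\big(\tfrac12x_1^\rT R_1x_1\big).
\end{equation}
The integral in (\ref{aver}) therefore equals $-\frac12\kappa dT+O(1)$ uniformly on $\Sigma$, and Theorem~\ref{th:sympl} applies.

\emph{Large coherent states.} Suppose the system is RS-stable for a given $\Phi$. Start it in the coherent state with mean $\varrho\zeta$, where $|\zeta|=1$ and $\varrho\to\infty$. Since $\ln\Xi(0,1)=\frac12(\nu+(\re-1)\varrho^2)$, the inequality (\ref{stab}) and Lemma~\ref{lem:mom}(a) give
\begin{equation}\label{coh}
(\bE_tN^r)^{1/r}\leqslant b(\re^{-\gamma t}\varrho^2+r),\qquad r=1,2,\ldots,
\end{equation}
with $b$ independent of $r,t,\varrho$. By (\ref{word}), a polynomial $F$ of degree $r$ then satisfies $|\bE_tF|\leqslant b\bE_tN^{r/2}=O(\varrho^r)$. The asymptotic relations below hold uniformly on bounded time intervals.

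\emph{Necessity of} (iii). Take $\zeta=(0,\zeta_2)$, and put $P_1:=\Phi+\Op(w)$ with $w$ from (\ref{w}). Since $w$ is quadratic, $i[\Phi,\Op(w)]$ cancels exactly the terms of $\cG_0(\Phi)$ which contain $X_2$. Hence, $\cG(P_1)$ is the sum of a quadratic polynomial and a polynomial in $X_1$ of degree at most $d$. By ellipticity, the latter is bounded above by $b\Phi+b_1$.

Since $\bE_0\Phi=O(1)$, formula (\ref{Ehr}) and the Gronwall-Bellman lemma give $\bE_t\Phi=O(\varrho^2)$. By (\ref{Jensen}), $\bE_tX_1=O(\varrho^{2/d})=o(\varrho)$. As $\cG(X_2)=A_{21}X_1+A_{22}X_2$, it follows that
$$
\varrho^{-1}\bE_tX_2\to\re^{tA_{22}}\zeta_2.
$$
Now (\ref{coh}) gives $|\re^{tA_{22}}\zeta_2|^2\leqslant2b\re^{-\gamma t}$, so $A_{22}$ is Hurwitz.

\emph{Necessity of} (ii) \emph{for $\dim\cV=2$.} In this case, (\ref{A11}) holds automatically with $\kappa=-\Tr A_{11}$, and only the sign of $\kappa$ is in question. Put $P_2:=P_1+\frac12X_1^\rT R_1X_1$. By (\ref{Euler}), the polynomial $\cG(P_2)+\frac12\kappa dP_2$ has degree less than $d$. For $\zeta=(\zeta_1,0)$, formula (\ref{Ehr}) gives
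\begin{equation}\label{limit}
\varrho^{-d}\bE_tP_2\to\re^{-\kappa dt/2}\phi(\zeta_1).
\end{equation}
This is compatible with (\ref{coh}) for large $t$ only if $\kappa>0$.

\emph{Necessity of} (ii) \emph{in general.} Suppose all perturbations in $\cP(\cV)$ give RS-stable systems. Take any $c,c'\in\cV$ with $c^\rT\Theta c'=1$. Choose the coordinates so that $q_1=c^\rT X$, $p_1=c'^\rT X$ and $X_1$ comprises the first $\nu_1$ modes. With $N_j:=\frac12(q_j^2+p_j^2)$, consider
$$
\Phi:=\big(N_1+2N_2+\ldots+2N_{\nu_1}\big)^2.
$$
Up to a constant, its symbol is $\ell^2$ for a positive definite quadratic form $\ell$ in $x_1$. By Hilbert's identity \cite{R}, the square of such a form is a sum of fourth powers of linear forms. Hence, $\Phi\in\cP(\cV)$.

Let $\tau$ be the trace of the leading $(2\times2)$-block of $A$. By (\ref{PR}), $\tau=-c^\rT BJB^\rT c'$. Since $N_1$ commutes with $\Phi$,
\begin{equation}\label{N1}
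\cG(N_1)=\tau N_1+\Op(f)+{\rm const},
\end{equation}
where $f$ is a quadratic form which vanishes when $x_1=0$. The flow $\dot x=\Theta\nabla\ell$ rotates the first mode with frequency $1$ and every other mode with frequency $2$ or $0$. By (\ref{G0}), $f$ has zero mean over its period. Therefore, $f=\nabla g^\rT\Theta\nabla\ell$ for a quadratic form $g$.

We claim that, for each $T>0$,
\begin{equation}\label{small}
\int_0^T\re^{-\tau t}\bE_t\Op(f)\,\rd t=o(\varrho^2).
\end{equation}
Rescale the Husimi probability distribution of $\rho(t)$ by the map $x\mapsto x/\varrho$, and integrate it over $[0,T]$ with the weight $\re^{-\tau t}$. Call the resulting measure $m_\varrho$. The anti-Wick and Weyl quantizations of a form $f_1$ of degree $r$ differ by terms of lower degree, so
$$
\int f_1\,\rd m_\varrho=\varrho^{-r}\int_0^T\re^{-\tau t}\bE_t\Op(f_1)\,\rd t+o(1).
$$
By (\ref{coh}), $\limsup\int|x|^{2r}\rd m_\varrho\leqslant b^{r+1}$ for all $r$. Thus, every sequence $\varrho\to\infty$ has a subsequence along which $m_\varrho$ converges, with all its moments, to a compactly supported measure $m$.

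For $j\geqslant0$, the polynomial $F:=\Op(\ell^jg)$ has degree at most $2j+2$. Hence, (\ref{Ehr}) gives $\int_0^T\re^{-\tau t}\bE_t\cG(F)\rd t=O(\varrho^{2j+2})$. The part of $\cG(F)$ of degree $2j+4$ is $2\ell^{j+1}f$ by (\ref{Poisson}), and so $\int\ell^{j+1}f\,\rd m=0$. If $b$ exceeds $\ell$ on the support of $m$, then
$$
\int f\,\rd m=\int(1-\ell/b)^jf\,\rd m\longrightarrow\int_{\{\ell=0\}}f\,\rd m=0,\qquad j\to\infty.
$$
This proves (\ref{small}).

Let $\zeta$ be the first basis vector. By (\ref{N1}) and (\ref{small}), $\varrho^{-2}\bE_TN_1\to\frac12\re^{\tau T}$, and (\ref{coh}) forces $\tau<0$. We have shown that $c^\rT BJB^\rT c'>0$ whenever $c,c'\in\cV$ and $c^\rT\Theta c'>0$. For each $c\ne0$, these two linear functionals of $c'\in\cV$ must then be positively proportional. Therefore, every nonzero vector is an eigenvector of $(C_0^\rT\Theta C_0)^{-1}C_0^\rT BJB^\rT C_0$ with a positive eigenvalue. Such a matrix is a positive multiple of the identity, which is (ii).
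\end{proof}

Condition (ii) says that the modes which enter the perturbation are damped at a common net rate $\kappa$. Condition (iii) says that the linear part $(A,\Theta C_0,C_0^\rT)$ of the feedback loop is minimum phase. If the channels span one mode of an arbitrary linear network, then either all perturbations of the class give RS-stable systems or none does.

\section{Polynomial Hamiltonians of one-mode systems}

For one mode, the assumptions on the degrees and signs of the polynomials $\varphi_k$ can be removed. The net damping $-\Tr A$ does not depend on $R$.

\begin{thm}\label{th:one}
Let $n=2$, and let $H$ be a polynomial of degree $d\geqslant3$ with leading form $\phi$. The system is RS-stable if and only if $\phi$ is positive or negative definite and $\Tr A<0$.
\end{thm}
\begin{proof}
If $\phi$ is definite, then $P=\pm H$ is elliptic for one of the signs. Only the dissipative part of $\cG$ acts on $P$, and its drift matrix is $\frac12BJM=\frac12(\Tr A)I$ for $n=2$. Hence, $\cG(P)-\frac12d(\Tr A)P$ has degree less than $d$. Theorem~\ref{th:lift} gives RS-stability if $\Tr A<0$, and the argument which led to (\ref{limit}) gives the converse.

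Now let $\phi$ vanish at a nonzero real point. After a rotation, we can assume that $\phi(0,1)\ne0$. The equation $K^\dagger u=u$ is an ordinary differential equation
$$
u^{(d)}(y)=\sum_{j<d}\pi_j(y)u^{(j)}(y),
$$
where $\pi_j$ is a polynomial of degree at most $d-j$. Put $U:=(y^{-j}u^{(j)})_{0\leqslant j<d}$ and $\varsigma:=y^2/2$. As $y\to+\infty$ or $y\to-\infty$, the equation becomes
$$
\rd U/\rd\varsigma=(\Lambda+o(1))U,
$$
with the same companion matrix $\Lambda$ at both ends. Since $d\geqslant3$, the eigenvalues of $\Lambda$ are the roots $z$ of $\phi(1,-iz)=0$. They are symmetric about the imaginary axis, and at least one lies on it. Thus, more than $d/2$ of them, counted with multiplicity, satisfy $\Re z\leqslant0$.

By Perron's theorem, the Lyapunov exponents of a linear system with coefficients tending to $\Lambda$ are the real parts of the eigenvalues of $\Lambda$, with the same multiplicities \cite[Chapter IV]{Co}. At each end, the solutions with $\limsup\varsigma^{-1}\ln|U|\leqslant0$ therefore form a subspace of dimension greater than $d/2$. The two subspaces contain a common solution $u\ne0$. This solution and its derivatives are $O(\re^{\epsilon y^2})$ on $\mR$ for every $\epsilon>0$.

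By Lemma~\ref{lem:tilt}, $f\mapsto\bra u,f\ket:=\int\overline uf$ is a bounded functional on each $\cH_\theta$. The same lemma, applied to the derivatives of $f$, justifies integration by parts, so that $\bra u,Kf\ket=\bra u,f\ket$. There is a coherent vector $\psi$ with $\bra u,\psi\ket\ne0$, because the Fourier transform of $\overline u\,\re^{-y^2/2}$ is not identically zero.

If the system were RS-stable, then, by (D2), the vector $\psi_t:=S_t\psi$ would be bounded in some $\cH_\theta$ for all $t\geqslant0$. However, the identity $\psi_t-\psi=K\int_0^t\psi_{t'}\rd t'$ gives $\bra u,\psi_t\ket=\re^t\bra u,\psi\ket$, which is unbounded.
\end{proof}

\section{Nonpolynomial perturbations}

We finally return to general functions $\varphi_k$ of at most polynomial growth. The proof below adapts the logarithmic convexity argument of Agmon and Nirenberg \cite{AN} to a complex translation of one channel.

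\begin{thm}\label{th:poly}
Suppose $c_1,\ldots,c_s$ are linearly independent and the functions $\varphi_k$ have at most polynomial growth. If the system is RS-regular, then every $\varphi_k$ is a polynomial.
\end{thm}
\begin{proof}
It suffices to consider $\varphi_1$. By linear independence, there are canonical coordinates in which $Y_1=q_1$ and $p_1$ commutes with $Y_2,\ldots,Y_s$. Write $K=-i\varphi_1(q_1)+K'$. The joint spectral theorem for each pair $(Y_k,p_1)$, $k\geqslant2$, and the growth assumption give an integer $j\geqslant1$ such that
\begin{equation}\label{Kprime}
\|\re^{-vp_1}K'f\|\leqslant b\|(N+v^2)^j\re^{-vp_1}f\|,\qquad f\in\cH_\theta,\quad v\in\mR.
\end{equation}
By the Paley-Wiener theorem, a vector in the domains of all $\re^{-vp_1}$ is an entire function of the first position variable $y$, with values in $L^2(\mR^{\nu-1})$. On such vectors, $\re^{-vp_1}$ acts by the substitution $y\mapsto y+iv$.

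Let $u$ be the coherent vector in which $q_1$ has mean $y_0$ and the other variables have zero mean. By (\ref{reg}) and (D2), there is $\theta>0$ such that $\psi_t:=S_tu$ satisfies
$$
\|\re^{\theta N}\psi_t\|\leqslant\re^{b(1+y_0^2)},\qquad0\leqslant t\leqslant3.
$$
For $0<\delta<1$, let $\psi_t^\delta$ be the average of $\psi_{t+t'}$ against a smooth probability density supported in $0<t'<\delta$. For $0\leqslant t\leqslant2$, it obeys the same bound, is smooth in $t$ with values in $\cH_\theta$, and satisfies $\dot\psi_t^\delta=K\psi_t^\delta$. By interpolation, $\psi_t^\delta\to\psi_t$ in $\cH_{\theta/2}$ as $\delta\to0$.

\emph{The function $\varphi_1$ is entire.} Both $\psi_0^\delta$ and $\varphi_1(q_1)\psi_0^\delta=i(\dot\psi_0^\delta-K'\psi_0^\delta)$ are entire in $y$. Pair them with the vacuum of the other modes. The first of the resulting scalar functions converges locally uniformly to a Gaussian, so it has no zeros in a given disc when $\delta$ is small. The ratio of the two functions extends $\varphi_1$ holomorphically to that disc.

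\emph{A growth estimate.} Fix $v\in\mR$, and put $\varrho:=1+y_0^2+v^2$ and $w(t):=\re^{-vp_1}\psi_t^\delta$. Then
$$
\dot w=-i\varphi_1(q_1+iv)w+f,\qquad f:=\re^{-vp_1}K'\psi_t^\delta.
$$
Lemma~\ref{lem:tilt} gives $\|\re^{\theta N/2}w\|\leqslant\re^{b_1\varrho}$ on $[0,2]$. By (\ref{log}) and (\ref{Kprime}),
$$
\|f\|\leqslant\beta\|w\|\quad\text{whenever }\|w\|\geqslant\tfrac12,\qquad\beta:=b\varrho^j.
$$
Here, $b$ does not depend on $y_0,v,\delta$, and we enlarge it so that $\beta\geqslant1+b_1\varrho$.

Let $\Gamma$ be the operator of multiplication by $\Im\varphi_1(y+iv)$, and put $\sigma:=\bra w,\Gamma w\ket/\|w\|^2$. Since $w$ and $f$ are smooth in $t$, so are $\varphi_1(q_1+iv)w$ and $\Gamma w$. As long as $\|w\|\geqslant\frac12$, we have
$$
\Big|\frac{\rd}{\rd t}\ln\|w\|-\sigma\Big|\leqslant\beta,\qquad
\dot\sigma=\frac{2\|(\Gamma-\sigma)w\|^2+2\Re\bra(\Gamma-\sigma)w,f\ket}{\|w\|^2}\geqslant-\beta^2.
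$$
Suppose $\|w\|\geqslant\frac12$ and $\sigma>4\beta^2$ at some time $t_1\leqslant1$. Then $\sigma\geqslant3\beta^2$ throughout $[t_1,t_1+1]$, and $\ln\|w\|$ grows there at a rate of at least $2\beta^2$. This contradicts $\|w\|\leqslant\re^{b_1\varrho}$. Therefore,
$$
\|w(t)\|\leqslant\re^{5\beta^2t}\max\big(\|w(0)\|,\tfrac12\big),\qquad0\leqslant t\leqslant1.
$$

\emph{Conclusion.} Let $\delta\to0$. Since $\|\re^{-vp_1}u\|^2=\re^{v^2}\geqslant1$, we obtain
$$
\Re\bra\re^{-2vp_1}u,\psi_t\ket\leqslant\re^{5\beta^2t+v^2},
$$
with equality at $t=0$. Differentiation at $t=0$ gives $\Re\bra\re^{-2vp_1}u,Ku\ket\leqslant5\beta^2\re^{v^2}$. The contribution of $K'$ has modulus at most $\beta\re^{v^2}$. That of $-i\varphi_1(q_1)$ equals $\re^{v^2}\Im\widetilde\varphi(y_0+iv)$, where
$$
\widetilde\varphi(z):=\frac1{\sqrt\pi}\int_\mR\re^{-(y-z)^2}\varphi_1(y)\,\rd y.
$$
Hence, $\Im\widetilde\varphi(z)\leqslant b(1+|z|^2)^{2j}$ on $\mC$. By the Borel-Carath\'eodory inequality, the entire function $\widetilde\varphi$ is a polynomial. Gaussian convolution is injective on tempered distributions and bijective on polynomials, so $\varphi_1$ is a polynomial too.
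\end{proof}

For linearly independent channels, this settles two natural classes of nonlinearities. Under a sector bound $|\varphi_k'(y)|\leqslant b(1+|y|)$, the system is RS-regular if and only if all $\varphi_k$ are polynomials of degree at most two; the sufficiency is Theorem~\ref{th:lift} with $P=N$. Suppose instead that all $\varphi_k(y)$ lie between two positive multiples of $|y|^d$ for large $|y|$, with a common real exponent $d>2$. Then the system is RS-regular if and only if all $\varphi_k$ are polynomials and $\det(C^\rT\Theta C)\ne0$.

We have not classified nonpolynomial functions of linearly dependent channels, or polynomials of mixed degrees or signs in several modes, although Theorem~\ref{th:lift} remains a sufficient condition for the latter. For an individual perturbation with $\dim\cV>2$, the damping condition (\ref{aver}) is only proved to be sufficient.

\end{document}
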